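# Beyond the Span: What Can Be Learned from a Continuous Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of learning one of the $n$ features of an instance in the cube $[-1,1]^n$. The exponentiated gradient (EG) algorithm does this with $O(\log n)$ examples under every distribution. We show that for every continuous embedding of the cube into a Hilbert space, there are a target feature and a distribution on which *every* rotation invariant algorithm has expected square loss at least $1-\frac{6k}{n}$ after $k$ examples. The prediction may depend on the kernel matrix in any way. Continuity cannot be dropped, and the distribution must depend on the embedding. The proof replaces rank by a Borsuk–Ulam theorem.

We also prove a converse. Take any $n$ bounded linear targets on a compact convex domain, the best continuous embedding, and the best rotation invariant algorithm (efficient or not). The number of examples needed for accuracy $\gamma$ is the *dual* fat-shattering dimension of the problem, up to a constant change of scale and a factor polynomial in $\log n$ and $1/\gamma$. In this sense the sparse problem is the only obstacle to learning from a continuous kernel.

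## 1 Introduction

Many learning algorithms use their instances only through dot products. The instances are first mapped into a feature space by an embedding $\phi$, and from then on everything is determined by the labels and the kernel $K(\mathbf x,\mathbf x')=\langle\phi(\mathbf x),\phi(\mathbf x')\rangle$. These are exactly the algorithms that are invariant under rotations of the feature space. Support vector machines and nearest neighbor rules are of this kind. So is a neural network of any size and depth trained by gradient descent, if its input layer is fully connected and has a rotation invariant initialization (Warmuth et al., 2021).

We call a continuous embedding together with a rotation invariant algorithm a **kernel learner**. The algorithm need not be linear, continuous or efficient. Our goal is to determine which linear problems a kernel learner can solve with few examples.

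The standard test is the *sparse linear* problem, in which the label is one of the $n$ components of the instance. On $[-1,1]^n$, the EG algorithm achieves expected square loss $O(\frac{\log n}{k})$ from $k$ examples (Kivinen and Warmuth, 1997). Warmuth and Vishwanathan (2005) took the rows of a Hadamard matrix as instances and proved a lower bound of $1-\frac kn$ for every embedding, provided that the prediction is linear and the weight vector lies in the span of the embedded examples. Warmuth et al. (2021) proved a similar bound for every rotation invariant algorithm, provided that there is no embedding. They point out that an embedding breaks their argument, and they extend the rank argument, which tolerates embeddings, only as far as linear networks with two layers. This leaves the possibility that a good embedding *combined* with a non-linear algorithm is as good as EG.

We rule this out for all continuous embeddings of the cube. Given the kernel, we find at least $\frac n6$ pairs of instances $\pm\mathbf z_j$ with labels $\pm1$ such that the kernel values between different pairs do not depend on the signs. On a pair that was absent from the training set, the algorithm can then only guess. Its square loss is at least $1-\frac{6k}n$ and its classification error is at least half of that (Theorem 3). Unlike the Hadamard problem, our hard distribution depends on the embedding. We show that this is unavoidable once the algorithm is unrestricted.

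The next question is whether anything else is hard for kernel learners. For $n$ bounded linear targets on a compact convex domain, the answer is no, up to a constant change of scale and factors polynomial in $\log n$ and the inverse accuracy (Theorem 4). Ordinary sample complexity is governed by the number of instances that the targets shatter. The sample complexity of kernel learners is governed by the number of *targets* that the *instances* shatter. For the cube these numbers are at most $\log_2 n$ and exactly $n$, respectively. Curiously, the embedding in our upper bound is built by running EG.

We give two further applications. For instances in the unit ball of the $p$-norm, $2<p<\infty$, and targets in the dual ball, the best square loss of a kernel learner in dimension $n\ge12k$ is of order $k^{-2/p}$ (Theorem 5). And if the kernel is replaced by a continuous function of $h$ instances, the sparse problem still requires $\Omega(n^{1/(h-1)})$ examples (Theorem 6).

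**Key Open Problem:** Is there a similar characterization for infinitely many targets, in which $\log n$ is replaced by the ordinary fat-shattering dimension?

**Related Work:** One group of lower bounds allows any embedding but restricts the predictor to a linear function, possibly followed by a threshold or transfer function. Dereziński and Warmuth (2014) extended the bound of Warmuth and Vishwanathan (2005) to general losses by using random matrices. See also Ben-David et al. (2002) and Kamath et al. (2020). For the standard Hadamard matrix, thresholded linear predictors reach small constant error already in dimension $n^{o(1)}$ (Bindua et al., 2026; see also Alman and Williams, 2017). We prove no new lower bound for that fixed matrix.

A second group exploits invariance under rotations of the original inputs (Kivinen et al., 1997, Ng, 2004, Li et al., 2021, Warmuth et al., 2021, Abbe and Boix-Adserà, 2022). Recent work treats noisy labels (Warmuth et al., 2024, Ghosh et al., 2026). These proofs rely on a symmetry that the given instances already have. The last step of our proof is the sign flipping argument of Warmuth et al. (2021). What is new is that the required symmetry can be found in every continuous kernel.

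The Borsuk–Ulam theorem gives lower bounds for continuous measurements (DeVore et al., 1989) and for the dimension of representations in learning (Hatami et al., 2023, Chornomaz et al., 2025). In our setting the dimension is unlimited and the resource is the number of examples. The polynomial in our Lemma 2 is familiar from theorems of Rattray and Makeev type (Blagojević and Karasev, 2012). Our upper bound uses an idea of Cohen et al. (2022) for encoding subsets of a Hilbert space, and the game playing algorithm of Freund and Schapire (1999).

## 2 Kernel Matrices and Spheres

An algorithm receives $k$ examples $(\phi(\mathbf x_t),y_t)$ and a test vector $\phi(\mathbf x)$, and outputs a possibly random prediction $\hat y$. It is *rotation invariant* if the distribution of $\hat y$ is unchanged when one orthogonal map is applied to all $k+1$ vectors. The *kernel matrix* consists of all dot products among these $k+1$ vectors, including the diagonal.

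Two finite sequences of vectors have the same dot products if and only if an orthogonal map takes one to the other. Hence an algorithm is rotation invariant if and only if the distribution of $\hat y$ depends only on the kernel matrix and the training labels.

For a non-negative loss $L$, let
$$c_L=\inf_{\hat y}\tfrac12\big(L(1,\hat y)+L(-1,\hat y)\big)$$
be the cost of guessing a random sign. It is $1$ for the square, absolute and hinge losses, and $\frac12$ for the classification error of a thresholded prediction.

A component of a point of the cube is *fractional* if it is not $\pm1$. We write $S^f$ for the unit sphere in $\mathbb R^{f+1}$.

**Lemma 1.** *For $f<n$ there is a continuous odd map $\mathbf z:S^f\to[-1,1]^n$ whose values have at most $f$ fractional components.*

*Proof.* Choose $\mathbf b_1,\dots,\mathbf b_n\in\mathbb R^{f+1}$, any $f+1$ of which are linearly independent. For a unit vector $\mathbf u$, at most $f$ of the numbers $|\langle\mathbf b_i,\mathbf u\rangle|$ are zero. The $(f+1)$-st smallest is therefore a positive continuous function on $S^f$. Let $\delta>0$ be its minimum, and let $z_i(\mathbf u)$ be $\langle\mathbf b_i,\mathbf u\rangle/\delta$ clipped to $[-1,1]$. ■

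A real function $g$ on $S^{f_1}\times\dots\times S^{f_m}$ has *type* $I\subseteq\{1,\dots,m\}$ if
$$g(\sigma_1\mathbf u_1,\dots,\sigma_m\mathbf u_m)=\Big(\prod_{j\in I}\sigma_j\Big)\,g(\mathbf u_1,\dots,\mathbf u_m)\qquad\text{for all }\sigma\in\{\pm1\}^m.$$
We use the following known form of the Borsuk–Ulam theorem (Fadell and Husseini, 1988; see also Ramos, 1996, and Section 4.2 of Blagojević and Karasev, 2012).

**Theorem 1.** *Let $g_1,\dots,g_M$ be continuous functions on $S^{f_1}\times\dots\times S^{f_m}$ of types $I_1,\dots,I_M$. Suppose that the polynomial*
$$\prod_{a=1}^M\ \sum_{j\in I_a}\alpha_j\ \in\ \mathbb F_2[\alpha_1,\dots,\alpha_m]$$
*contains a monomial whose degree in each $\alpha_j$ is at most $f_j$. Then the functions have a common zero.*

Indeed, the functions form a section of a sum of line bundles over the product of the projective spaces $\mathbb{RP}^{f_j}$. The polynomial, taken modulo all $\alpha_j^{f_j+1}$, is the top Stiefel–Whitney class of this bundle. For $m=1$ we recover the fact that $f$ continuous odd functions on $S^f$ have a common zero.

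## 3 The Sparse Problem Is Hard for Every Continuous Kernel

In this section the domain is $[-1,1]^n$, and the $i$-th target labels $\mathbf x$ by $x_i$. We begin with an easy case, in which the test instance is chosen after the training instances.

**Theorem 2.** *Let $\phi$ be continuous, let $k+1<n$, and fix training instances $\mathbf x_1,\dots,\mathbf x_k$. There is an instance $\mathbf x$ such that every rotation invariant algorithm has expected loss at least $c_L(1-\frac{k+1}n)$, averaged over the $n$ targets and the two test instances $\pm\mathbf x$.*

*Proof.* Take $\mathbf z=\mathbf z(\mathbf u)$ from Lemma 1 with $f=k+1$. The functions $K(\mathbf x_t,\mathbf z)-K(\mathbf x_t,-\mathbf z)$, for $t\le k$, and $K(\mathbf z,\mathbf z)-K(-\mathbf z,-\mathbf z)$ are odd in $\mathbf u$. Let $\mathbf x$ be the value of $\mathbf z$ at a common zero. The test instances $\pm\mathbf x$ produce the same kernel matrix, and at least $n-k-1$ targets give them opposite labels $\pm1$. ■

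This says nothing about random examples, because $\mathbf x$ depends on the training set. For a distribution we need many instances, each of which is ambiguous with respect to all the others.

**Lemma 2.** *Let $\phi$ be continuous and $2m\le n$. There are instances $\mathbf z_1,\dots,\mathbf z_m$ such that*

1. *$\mathbf z_j$ has at most $m+j-1$ fractional components,*
2. *$K(\mathbf z_j,\mathbf z_j)=K(-\mathbf z_j,-\mathbf z_j)$ for all $j$, and*
3. *for $i\ne j$, the four numbers $K(\pm\mathbf z_i,\pm\mathbf z_j)$ are equal.*

*Proof.* Set $f_j=m+j-1<n$, and let $\mathbf z_j$ be the image of $\mathbf u_j\in S^{f_j}$ under the map of Lemma 1. Then Property 1 holds for every choice of the $\mathbf u_j$.

The function $K(\mathbf z_j,\mathbf z_j)-K(-\mathbf z_j,-\mathbf z_j)$ has type $\{j\}$. For $i<j$ the three functions
$$\sum_{\sigma,\tau=\pm1}\sigma\,K(\sigma\mathbf z_i,\tau\mathbf z_j),\qquad\sum_{\sigma,\tau=\pm1}\tau\,K(\sigma\mathbf z_i,\tau\mathbf z_j),\qquad\sum_{\sigma,\tau=\pm1}\sigma\tau\,K(\sigma\mathbf z_i,\tau\mathbf z_j)$$
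have types $\{i\}$, $\{j\}$ and $\{i,j\}$. Up to scaling they are the non-constant Fourier coefficients of $(\sigma,\tau)\mapsto K(\sigma\mathbf z_i,\tau\mathbf z_j)$. So Properties 2 and 3 hold at any common zero of all these functions.

The polynomial of Theorem 1 is
$$\prod_j\alpha_j\prod_{i<j}\alpha_i\alpha_j(\alpha_i+\alpha_j)=\prod_j\alpha_j^m\prod_{i<j}(\alpha_i+\alpha_j).$$
Over $\mathbb F_2$ the last product is the Vandermonde determinant, which contains $\prod_j\alpha_j^{j-1}$ with coefficient one. Thus the polynomial contains $\prod_j\alpha_j^{f_j}$, and a common zero exists. ■

**Theorem 3.** *Let $n\ge6$ and let $\phi$ be a continuous map from $[-1,1]^n$ into a Hilbert space. There are a target $i$ and a finitely supported distribution, on which $x_i\in\{\pm1\}$, with the following property. For every $k$, every non-negative loss $L$ and every rotation invariant algorithm trained on $k$ independent examples, the expected loss on a fresh example is at least*
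$$c_L\Big(1-\frac6n\Big)^k\ \ge\ c_L\Big(1-\frac{6k}n\Big).$$

The order of the quantifiers deserves attention. The target and the distribution depend on the embedding alone. The algorithm is chosen last, so it may know both of them, and it may read the kernel matrix with infinite precision. In particular, the bound applies to the neural networks of the introduction when they are placed on top of any fixed continuous preprocessing. It does not depend on their depth, width, transfer functions or training time.

*Proof.* Apply Lemma 2 with $m=\lceil n/3\rceil$, and write $3m=n+a$ with $a\in\{0,1,2\}$. The $m\times n$ matrix with rows $\mathbf z_j$ has at most $(3m^2-m)/2$ fractional entries. So in some column $i$ the number of entries $\pm1$ is at least
$$m-\frac{3m^2-m}{2n}=\frac{n^2+n+a-a^2}{6n}\ \ge\ \frac n6.$$
Let $J$ be the set of rows containing these entries. An instance is drawn as $\sigma\mathbf z_j$, where $j\in J$ and $\sigma\in\{\pm1\}$ are uniform and independent.

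Condition on the indices and signs of the training instances and on the index $j$ of the test instance. Suppose that $j$ is not a training index. By Lemma 2, the kernel matrix is the same for both values of the test sign $\sigma$. The training labels do not involve $\sigma$ either. So the prediction is independent of the label $\sigma z_{j,i}$, which is a uniform sign, and the conditional expected loss is at least $c_L$. The probability that $j$ is not a training index is $(1-1/|J|)^k\ge(1-6/n)^k$. ■

The order of the bound is right. With the identity embedding, least squares is exact on the span of the training instances, and a fresh instance lies outside this span with probability at most $\frac n{k+1}$.

The assumptions are also needed. Number the $2^n$ sign patterns by positive integers, counting zero as a plus sign, and let $\phi(\mathbf x)\in\mathbb R$ be the number of the pattern of $\mathbf x$. The diagonal of the kernel matrix now reveals all signs. When the labels are $\pm1$, a majority vote of the consistent features makes at most $\log_2n$ mistakes on any sequence, which yields expected error at most $\frac{\log_2n}{k+1}$. So the theorem fails for discontinuous embeddings.

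If the distribution is fixed first, then by Lusin's theorem some continuous function agrees with this $\phi$ outside a set of arbitrarily small probability. So the distribution must depend on the embedding. Finally, a polynomial agrees with $\phi$ at all corners of the cube, so fractional components cannot be avoided.

## 4 The Sparse Problem Is the Only Obstacle

Let $\mathcal X$ be a compact convex subset of a Euclidean space, and let $\mathbf w_1,\dots,\mathbf w_n$ be targets with $|\langle\mathbf w_i,\mathbf x\rangle|\le1$ on $\mathcal X$. We write $\mathbf y(\mathbf x)=(\langle\mathbf w_i,\mathbf x\rangle)_{i\le n}$ for the vector of all labels of $\mathbf x$.

A set $I$ of targets is *$\gamma$-shattered* if there are levels $b_i$, and for each $\sigma\in\{\pm1\}^I$ an instance $\mathbf x_\sigma\in\mathcal X$, such that
$$\sigma_i\big(\langle\mathbf w_i,\mathbf x_\sigma\rangle-b_i\big)\ge\gamma\qquad\text{for all }i\in I.$$
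The *dual fat-shattering dimension* $d(\gamma)$ is the largest size of such a set.

Call a prediction a *mistake* if $|\hat y-y|\ge\gamma$. Let $k(\gamma)$ be the least number of examples with which some kernel learner has mistake probability at most $\frac14$ for every target and every distribution on $\mathcal X$.

**Theorem 4.** *For every such problem and every $0<\gamma\le1$,*
$$\Big\lfloor\frac{d(\gamma)}{12}\Big\rfloor\ \le\ k(\gamma)\ \le\ B,\qquad\text{where }B=O\Big(\frac{d(\gamma/20)+1}{\gamma^6}\,\ln^6\frac{2n}\gamma\Big)$$
*and the implied constant is absolute. Moreover, a single continuous embedding allows mistake probability at most $\frac B{4(k+1)}$ for every $k$.*

The upper bound concerns the information in the kernel matrix. Its learner uses exact arithmetic and is not efficient. The embedding has two stages. The first compresses an instance continuously into a short code from which all $n$ labels can be estimated. The second ensures that the kernel matrix of a sample reveals almost all of its codes.

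**Lemma 3.** *There are $r=O\big((d(\gamma/20)+1)\gamma^{-6}\ln^6(2n/\gamma)\big)$ and continuous maps $\psi:\mathcal X\to\mathbb R^r$ and $\Lambda:\mathbb R^r\to[-1,1]^n$ such that $\|\Lambda(\psi(\mathbf x))-\mathbf y(\mathbf x)\|_\infty<\gamma/2$ for all $\mathbf x\in\mathcal X$.*

The code will be the record of a game. In each round the encoder uses EG to put weight on the labels that are still badly estimated, and sends a sketch of the weights. The decoder replies with a label vector that does well on these weights.

*Proof.* **A finite cover.** We use the covering bound of Alon et al. (1997), in the form of Theorem 12.8 of Anthony and Bartlett (1999). It says that a subset of $[-1,1]^n$ with fat-shattering dimension $d$ at scale $\delta/4$ has a $\delta$-cover in the maximum norm of size $\exp O((d+1)\ln^2(2n/\delta))$. So there is a set $V\subseteq[-1,1]^n$ of size $N$, with
$$\ln N=O\big((d(\gamma/20)+1)\ln^2(2n/\gamma)\big),$$
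such that every $\mathbf y(\mathbf x)$ is within $\gamma/5$ of $V$.

Let $C$ be the convex hull of $V$. Let $\mathbf a(\mathbf x)\in C$ be the average of the points $\mathbf v\in V$ with weights proportional to $\max\{0,\gamma/4-\|\mathbf y(\mathbf x)-\mathbf v\|_\infty\}$. The map $\mathbf a$ is continuous and
$$\|\mathbf a(\mathbf x)-\mathbf y(\mathbf x)\|_\infty\le\gamma/4.\tag1$$
From now on we write each $\mathbf c\in C$ in the doubled form $(\mathbf c,-\mathbf c)\in\mathbb R^\nu$, where $\nu=2n$. The maximum norm of a difference of such vectors is then its largest component.

**Sketching the weights.** Set
$$\epsilon=\gamma/150,\qquad T=\lceil\epsilon^{-2}\ln\nu\rceil,\qquad\Theta=\epsilon T\,(C-C).$$
For $\theta\in\Theta$ let $\pi(\theta)$ be the probability vector proportional to $(e^{\theta_i})_{i\le\nu}$. Let $\rho(\theta)$ be its component-wise square root, which is a Euclidean unit vector.

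We first cover $\Theta$ by Maurey's sampling argument. Write $\mathbf c\in C$ as the mean of a distribution on $V$, and average $s=\lceil8T^2\ln(2\nu)\rceil$ independent draws. By Hoeffding's inequality, the average is farther than $\frac1{2T}$ from $\mathbf c$ in the maximum norm with probability at most $\nu e^{-s/(8T^2)}\le\frac12$. So every point of $C$ is within $\frac1{2T}$ of one of at most $N^s$ averages, and $\Theta$ has an $\epsilon$-cover $\Theta_0\subseteq\Theta$ of size at most $N^{2s}$.

If $\|\theta-\theta_0\|_\infty\le\epsilon$, then corresponding components of $\rho(\theta)$ and $\rho(\theta_0)$ differ by a factor of at most $e^\epsilon$. Hence
$$\|\rho(\theta)-\rho(\theta_0)\|_2\le e^\epsilon-1\le2\epsilon.$$

The next step follows Cohen et al. (2022). By the Johnson–Lindenstrauss lemma, the finite set $\rho(\Theta_0)$ can be mapped into $\mathbb R^{r_0}$, with $r_0=O(1+s\ln N)$, so that every distance is multiplied by a factor between $1$ and $2$. By Kirszbraun's theorem, a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Extending the map and its inverse gives a $2$-Lipschitz $E:\mathbb R^\nu\to\mathbb R^{r_0}$ and a $1$-Lipschitz $D:\mathbb R^{r_0}\to\mathbb R^\nu$ such that $D\circ E$ fixes every point of $\rho(\Theta_0)$. Therefore
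$$\|D(E(\rho(\theta)))-\rho(\theta)\|_2\le4\epsilon+2\epsilon=6\epsilon\qquad\text{for all }\theta\in\Theta.\tag2$$

**The reply.** For a message $\mathbf g\in\mathbb R^{r_0}$, let $\mathbf q$ be the component-wise square of $D(\mathbf g)$ and define
$$R(\mathbf g)=\operatorname*{argmax}_{\mathbf c\in C}\Big(\langle\mathbf q,\mathbf c\rangle-\frac\epsilon\nu\|\mathbf c\|_2^2\Big).$$
This is the Euclidean projection of $\nu\mathbf q/(2\epsilon)$ onto $C$, so $R$ is continuous. Since $\|\mathbf a\|_2^2\le\nu$, we have $\langle\mathbf q,\mathbf a-R(\mathbf g)\rangle\le\epsilon$ for all $\mathbf a\in C$.

If $\mathbf g=E(\rho(\theta))$ with $\theta\in\Theta$, then (2) and the Cauchy–Schwarz inequality give $\|\mathbf q-\pi(\theta)\|_1\le6\epsilon(2+6\epsilon)\le13\epsilon$. As $\|\mathbf a-R(\mathbf g)\|_\infty\le2$, it follows that
$$\langle\pi(\theta),\mathbf a-R(\mathbf g)\rangle\le27\epsilon\qquad\text{for all }\mathbf a\in C.\tag3$$

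**The game.** Let $\mathbf a=\mathbf a(\mathbf x)$ and $\theta_1=\mathbf 0$. For $t=1,\dots,T$ set
$$\mathbf g_t=E(\rho(\theta_t)),\qquad\mathbf c_t=R(\mathbf g_t),\qquad\theta_{t+1}=\theta_t+\epsilon(\mathbf a-\mathbf c_t).$$
All $\theta_t$ lie in $\Theta$, because $C-C$ is convex and contains zero. Define $\psi(\mathbf x)=(\mathbf g_1,\dots,\mathbf g_T)$, and let $\Lambda(\mathbf g_1,\dots,\mathbf g_T)$ consist of the first $n$ components of $\bar{\mathbf c}=\frac1T\sum_tR(\mathbf g_t)$. Both maps are continuous.

The components of $\mathbf a-\mathbf c_t$ lie in $[-2,2]$. By Hoeffding's lemma and (3), the potential $\ln\sum_ie^{\theta_{t,i}}$ grows in round $t$ by at most
$$\epsilon\langle\pi(\theta_t),\mathbf a-\mathbf c_t\rangle+2\epsilon^2\le29\epsilon^2.$$
It starts at $\ln\nu\le\epsilon^2T$. So every component of $\theta_{T+1}=\epsilon T(\mathbf a-\bar{\mathbf c})$ is at most $30\epsilon^2T$, which means that $\|\mathbf a-\bar{\mathbf c}\|_\infty\le30\epsilon=\gamma/5$. Together with (1) this gives the claimed accuracy. The length of the code is $r=Tr_0=O\big(T^3\ln(2\nu)(1+\ln N)\big)$, as required. ■

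Call a position $t$ in a sequence $\mathbf u_1,\mathbf u_2,\dots$ *new* if $\mathbf u_t$ does not occur earlier.

**Lemma 4.** *For each $r\ge1$ there is an injective polynomial map $\chi$ from $\mathbb R^r$ into a Euclidean space with the following property. If two finite sequences $(\mathbf u_t)$ and $(\mathbf u_t')$ have the same kernel matrix under $\chi$, then they have the same new positions, and $\mathbf u_t\ne\mathbf u_t'$ at fewer than $12r$ of these.*

*Proof.* Let $\mathbf v(\mathbf u)$ be the vector of all monomials of degree at most $8r$ in $\mathbf u$. By polynomial interpolation, the vectors of any $8r$ distinct points are linearly independent. Call a symmetric matrix $\mathbf A$ *bad* if there are $8r$ distinct points $\mathbf p_1,\dots,\mathbf p_{4r},\mathbf p_1',\dots,\mathbf p_{4r}'$ with
$$\mathbf v(\mathbf p_i)^\top\mathbf A\,\mathbf v(\mathbf p_j)=\mathbf v(\mathbf p_i')^\top\mathbf A\,\mathbf v(\mathbf p_j')\qquad\text{for all }i\le j.\tag4$$
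For fixed distinct points, these are $8r^2+2r$ linearly independent equations in $\mathbf A$. The points have only $8r^2$ coordinates in total. By the implicit function theorem, the pairs of points and matrices that solve (4) form a smooth manifold whose dimension is $2r$ less than that of the space of symmetric matrices. Its projection, the set of bad matrices, has measure zero. Choose a positive definite $\mathbf A$ that is not bad, and let $\chi=\mathbf A^{1/2}\mathbf v$.

The map $\chi$ is injective and the kernel matrix determines distances, so the two sequences have the same pattern of repetitions. Consider the new positions with $\mathbf u_t\ne\mathbf u_t'$. Join two of them, $s$ and $t$, if $\mathbf u_s=\mathbf u_t'$ or $\mathbf u_t=\mathbf u_s'$. This graph has maximum degree at most two. If it had $12r$ or more vertices, it would contain an independent set of size $4r$. The $8r$ points at these positions would be distinct and satisfy (4), a contradiction. ■

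*Proof of Theorem 4.* For the lower bound, we may assume that $d=d(\gamma)\ge12$ and that the first $d$ targets are shattered. By convexity,
$$\mu(\mathbf z)=\sum_{\sigma\in\{\pm1\}^d}\ \prod_{i=1}^d\frac{1+\sigma_iz_i}2\ \mathbf x_\sigma$$
maps $[-1,1]^d$ continuously into $\mathcal X$. If $z_i=\pm1$, only the terms with $\sigma_i=z_i$ contribute. In that case the labels that target $i$ gives to $\mu(\mathbf z)$ and $\mu(-\mathbf z)$ differ by at least $2\gamma$.

Apply the construction of Theorem 3 to $\phi\circ\mu$, and map the resulting distribution to $\mathcal X$ by $\mu$. On an unseen pair the prediction is independent of the test sign, and every prediction is a mistake for at least one sign. So the mistake probability is at least $\frac12(1-\frac{6k}d)$, which exceeds $\frac14$ when $k<d/12$.

For the upper bound, let $\phi=\chi\circ\psi$. We first describe a procedure that is given the kernel matrix of $k+1$ instances $\mathbf x_t$ and predicts their labels in order, seeing each label after predicting it. It begins by choosing a sequence $(\mathbf u_t')$ in $\psi(\mathcal X)^{k+1}$ with the given kernel matrix. These sequences form a non-empty compact set, and we take its lexicographically first member, which is a measurable choice.

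At a position that is not new, the procedure repeats the label of an earlier instance with the same code. By Lemma 3 the two labels differ by less than $\gamma$, so this is not a mistake.

At the new positions it runs the Weighted Majority algorithm (Littlestone and Warmuth, 1994). There are $n$ experts of initial weight one, and expert $i$ predicts the $i$-th component of $\Lambda(\mathbf u_t')$. The procedure outputs a weighted median and then halves the weight of every expert that made a mistake.

The expert belonging to the target makes no mistake where $\mathbf u_t'=\psi(\mathbf x_t)$. By Lemma 4 its weight stays above $2^{-12r}$. When the median is a mistake, experts holding at least half of the weight make one too. After $M$ mistakes we therefore have $2^{-12r}\le n(3/4)^M$, and so $M\le3(12r+\log_2n)$.

The learner inserts the test instance among the $k$ training instances at a uniformly random position, and runs the procedure up to that position. The resulting sequence is i.i.d. and independent of the position, so the mistake probability is at most $3(12r+\log_2n)/(k+1)$. The learner uses only the kernel matrix and the training labels. Hence it is rotation invariant, and we may take $B=\lceil12(12r+\log_2n)\rceil$. ■

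The theorem also separates kernel learners from algorithms that stay in the span.

**Corollary 1.** *Let $\mathcal X$ be the convex hull of the rows of an $n\times n$ Hadamard matrix, and let the targets be the $n$ features. Then $k(\gamma)=O(\gamma^{-8}\ln^7(2n/\gamma))$.*

*Proof.* If a set $I$ of $d$ features is $\gamma$-shattered and $\sigma$ is uniform, then $\gamma d\le\mathbb E\max_{\mathbf x\in\mathcal X}\sum_{i\in I}\sigma_ix_i$. The maximum is attained at one of the $n$ rows, so the expectation is at most $\sqrt{2d\ln n}$. Thus $d(\gamma)\le2\gamma^{-2}\ln n$. ■

The predictions of our learner lie in $[-1,1]$, so on this domain polylogarithmically many examples give any fixed positive square loss. Linear predictors in the span still have loss at least $1-\frac kn$ under every embedding. What defeats all kernel learners is a domain whose instances shatter many targets, and large rank does not force this.

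## 5 Pairs of Dual Norms

Linear learning problems are often described by a bound on the $p$-norm of the instances and on the $q$-norm of the target, where $\frac1p+\frac1q=1$. For $2\le p<\infty$ and unit bounds, the $p$-norm algorithm has expected square loss $O(p/k)$ in the noise-free case (Kivinen et al., 2006). We determine the best rate of a kernel learner.

**Theorem 5.** *Let $2<p<\infty$, $k\ge1$ and $n\ge12k$. Consider all distributions on $\{\mathbf x\in\mathbb R^n:\|\mathbf x\|_p\le1\}$ and all noise-free linear targets with $\|\mathbf w\|_q\le1$. The best worst-case expected square loss of a kernel learner with $k$ examples lies between*
$$\tfrac12(12k)^{-2/p}\qquad\text{and}\qquad\Big(4+\frac2{p(p-2)}\Big)k^{-2/p}.$$
*The upper bound is attained by gradient descent with an explicit kernel.*

So for these problems, leaving the span while remaining rotation invariant gains at most a factor depending on $p$.

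*Proof.* The domain contains the $12k$-dimensional cube scaled by $(12k)^{-1/p}$. Applying Theorem 3 to this cube gives the lower bound.

For the upper bound, embed $\mathbf x$ into $L^2(\{1,\dots,n\}\times(0,\infty))$ by
$$\phi(\mathbf x)(i,s)=\operatorname{sign}(x_i)\,\mathbf 1\big[s<|x_i|^p\big].$$
This map is continuous and $\|\phi(\mathbf x)\|\le1$. Its kernel is $\sum_i\operatorname{sign}(x_ix_i')\min(|x_i|,|x_i'|)^p$, a signed version of the kernel of Boughorbel et al. (2005).

Given $\mathbf w$ and $\tau>0$, let $\beta_i=\tau|w_i|^{q-1}$ and $v(i,s)=\frac{w_i}ps^{1/p-1}\mathbf 1[s>\beta_i^p]$. Then
$$\langle v,\phi(\mathbf x)\rangle=\sum_iw_i\operatorname{sign}(x_i)\max\{0,|x_i|-\beta_i\},$$
which differs from $\langle\mathbf w,\mathbf x\rangle$ by at most $\sum_i|w_i|\beta_i\le\tau$. Since $2+(q-1)(2-p)=q$,
$$\|v\|^2=\sum_{i:\,w_i\ne0}\frac{w_i^2\beta_i^{2-p}}{p(p-2)}\le\frac{\tau^{2-p}}{p(p-2)}.$$

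Start with $v_1=0$ and update $v_{t+1}=v_t+e_t\phi(\mathbf x_t)$, where $e_t=y_t-\langle v_t,\phi(\mathbf x_t)\rangle$. With $\xi_t=y_t-\langle v,\phi(\mathbf x_t)\rangle$ we get
$$\|v-v_t\|^2-\|v-v_{t+1}\|^2\ \ge\ e_t^2-2e_t\xi_t\ \ge\ \tfrac12e_t^2-2\tau^2.$$
Sum this over $k+1$ independent examples. A uniformly chosen one of $v_1,\dots,v_{k+1}$ depends only on the first $k$ of them, and its expected loss is at most $4\tau^2+2\|v\|^2/(k+1)$. Now set $\tau=k^{-1/p}$. ■

## 6 Kernels of Higher Order

One might try to recover the performance of EG by letting the kernel look at more than two instances at a time. For example, the tensor kernels $\sum_i\phi_i(\mathbf x_1)\cdots\phi_i(\mathbf x_h)$ make it possible to regularize with certain non-Euclidean norms (Salzo and Suykens, 2020).

Let $G$ be any continuous real function of $h\ge2$ instances from $[-1,1]^n$. An algorithm *uses only $G$* if the distribution of its prediction is determined by the training labels and by the values of $G$ on all $h$-tuples, with repetition, of the $k+1$ instances.

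**Theorem 6.** *Suppose that $m=\lfloor n^{1/(h-1)}/64\rfloor\ge1$. For every such $G$ there are a target feature and a distribution with labels $\pm1$ on which every algorithm that uses only $G$ has expected loss at least $c_L(1-\frac{2k}m)$.*

*Proof.* Let $f=h4^hm^{h-1}$. Since $2h4^h\le64^{h-1}$, we have $f\le n/2$. For $j\le m$ let $\mathbf z_j$ be the image of $\mathbf u_j\in S^f$ under the map of Lemma 1.

For every tuple of indices $j_1,\dots,j_h$ and signs $\tau_1,\dots,\tau_h$, consider the function $g(\mathbf u)=G(\tau_1\mathbf z_{j_1},\dots,\tau_h\mathbf z_{j_h})$. It is the sum over $I\subseteq\{j_1,\dots,j_h\}$ of the functions
$$g_I(\mathbf u)=2^{-m}\sum_{\sigma\in\{\pm1\}^m}\Big(\prod_{j\in I}\sigma_j\Big)g(\sigma_1\mathbf u_1,\dots,\sigma_m\mathbf u_m),$$
and $g_I$ has type $I$.

Apply Theorem 1 to all $g_I$ with $I\ne\emptyset$. A fixed index $j$ belongs to at most $hm^{h-1}\cdot2^h\cdot2^h=f$ of their types. The polynomial is a product of non-zero linear forms, so it is non-zero, and it has degree at most $f$ in each variable. Thus there is a common zero. At this zero, replacing $\mathbf z_j$ by $-\mathbf z_j$ throughout changes none of the values of $G$.

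Each $\mathbf z_j$ has at most $n/2$ fractional components, so some feature is $\pm1$ in at least $m/2$ of them. Draw one of these uniformly and give it a random sign. With probability at least $1-2k/m$ the test index is not a training index, and we conclude as in Theorem 3. ■

Thus learning the sparse problem with polylogarithmically many examples from a continuous function of $h$ instances requires $h=\Omega(\log n/\log\log n)$.

## 7 Conclusion

The weakness of kernel methods on sparse targets has usually been explained by the dimension of the span. For continuous kernels on the cube there is a more basic reason. Under a suitable distribution the kernel matrix does not contain the label of a new instance, and no further processing can supply it.

For finitely many bounded linear targets on a compact convex domain, this reason accounts for the sample complexity of kernel learners, up to the factors and the change of scale in Theorem 4. It would be interesting to reduce those factors and to attain the upper bound with an efficient algorithm.
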